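\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\wl}{$1$-\textsf{WL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\Vn}{\overline{\mathsf{V}}}
\newcommand{\Voa}{\mathsf{V}^{\mathsf{OA}}}
\newcommand{\vc}{\mathsf{vc}}
\newcommand{\df}{\mathsf{def}}
\newcommand{\oms}{\{\!\!\{}
\newcommand{\cms}{\}\!\!\}}

\title{\textbf{Weisfeiler--Leman at every margin:\\ When the radius--margin bound is tight}}
\author{Claude}
\date{Autonomous unpublished manuscript}

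\begin{document}
\maketitle

\begin{abstract}
Kernels built on the Weisfeiler--Leman algorithm (\wl) are a standard tool for classifying graphs. Franks, Morris, Velingker, and Geerts proved that their VC dimension on $n$-order graphs, at radius $r$ and margin $\lambda$, is $\Theta(r^2/\lambda^2)$ as long as $r^2/\lambda^2\le n$. They suggested that $n$ could be replaced by $e^{n/e}$. Here, we determine this VC dimension up to absolute constants for \emph{every} order, \emph{every} margin, and every number $T\ge5$ of rounds. The answer is not the minimum of $r^2/\lambda^2$ and the number of distinguishable graphs; it can be smaller by a factor of order $n$. We obtain corresponding formulas for the normalized kernel, the optimal assignment kernel, and their subgraph-enhanced variants. In addition, for every $T$, we characterize the margins at which the rate $\Theta(r^2/\lambda^2)$ holds. The range ends at $r^2/\lambda^2=\Theta(n)$ for one round, at $4^{(1-o(1))n}$ for two, at $2^{\Theta(n^2)}$ for three, and at $2^{(1/2-o(1))n^2}$ for four or more. In particular, the suggested extension holds if and only if $T\ge2$.
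\end{abstract}

\section{Introduction}
The \emph{$1$-dimensional Weisfeiler--Leman algorithm} (\wl)~\citep{WL68} repeatedly recolors each vertex of a graph according to the colors around it. Counting these colors gives widely used graph kernels~\citep{She11,Kri16}, and the same colors delimit what \emph{message-passing graph neural networks} (MPNNs) can distinguish~\citep{Mor19,Xu19}. The amount of data needed to learn a large-margin classifier on such features is governed by the Vapnik--Chervonenkis (VC) dimension of a class of partial concepts~\citep{Alo21}.

Two upper bounds on this dimension are known. One is the \emph{radius--margin bound} $O(Q)$, where $Q:=r^2/\lambda^2$ for data of radius $r$ and margin $\lambda$~\citep{Bar99}. The other is the number of graphs that the \wl{} distinguishes~\citep{Mor23}. Franks et al.~\citep[Theorem~4]{Fra24} showed that the first bound is attained on $n$-order graphs when $Q\le n$. Their proof uses one regular graph of each degree, so it cannot shatter more than $n$ graphs. They expected that richer constructions would reach $Q\le e^{n/e}$ and left this open~\citep[Appendix~B.3]{Fra24}. However, there are $2^{(1/2-o(1))n^2}$ non-isomorphic graphs of order $n$. \emph{Hence, for most scales of the margin, it has been unclear whether either upper bound is tight.}

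\paragraph{Present work}
Let $g_n$ be the number of non-isomorphic $n$-order graphs. First, for all $n\ge 1$, all $Q\ge1$, and $T\ge5$ rounds, we show that the VC dimension of the \wl{} kernel is
\[
\Theta\Bigl(\min\Bigl\{g_n,\ \Bigl(\delta^2+\frac1n\Bigr)Q\Bigr\}\Bigr),
\qquad\text{where } \delta:=\frac{\max\{0,\log_2(g_n/Q)\}}{n^2},
\]
with absolute constants (Theorem~\ref{thm:all}). This removes the restriction on the margin and improves both the lower and the upper bound. The theorem also covers the other kernels considered in~\citep{Fra24}. Secondly, let $h_{n,t}$ be the number of classes into which $t$ rounds of the \wl{} divide the $n$-order graphs. For every $T\ge2$, we show that the rate $\Theta(Q)$ holds precisely when $Q\le h_{n,T-1}^{1-\Omega(1)}$ (Theorem~\ref{thm:range}). Thirdly, we answer the question of Franks et al. With one round, their linear restriction is necessary. With two rounds, the base $e^{1/e}\approx1.44$ can be replaced by any number below $4$, but not by $4$ (Corollary~\ref{cor:conj}).

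\emph{Overall, the capacity of these kernels is set by a trade-off: large color classes produce large margins, but few color histograms contain large classes.}

\subsection{Related work}
We review the results closest to ours and indicate which ideas we borrow.

\paragraph{Generalization of graph kernels and MPNNs}
Morris et al.~\citep{Mor23} identified the VC dimension of MPNNs of unrestricted width, without a margin, with the number of graphs distinguished by the \wl. Franks et al.~\citep{Fra24} introduced the margin-based setting studied here. Later work relates expressivity to generalization through data-dependent upper bounds~\citep{Li24,Mas25}; see~\citep{Vas25} for a survey. To our knowledge, the range of margins treated in~\citep{Fra24} has not been extended before.

\paragraph{Combinatorics of the \wl}
Babai, Erd\H{o}s, and Selkow~\citep{BES80} proved that two rounds give all vertices of almost every graph different colors. It is well known that three rounds therefore identify almost every graph~\citep{PV11}, and that the colors can serve as identifiers in distributed computation~\citep{VZ23}. Proposition~\ref{prop:generic} restates these consequences. The number $h_{n,1}$ of degree sequences was estimated by Burns and determined asymptotically by Balister et al.; see~\citep{Bal23}. Describing a \emph{stable} coloring by the degrees between its classes is classical~\citep{RSU94}. Our upper bound counts such descriptions at every round, stable or not. The universal vertices in our lower bound collect global information, as the master node of Gilmer et al.~\citep{Gil17} does.

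\paragraph{Margin theory}
We use the framework of partial concepts of Alon et al.~\citep{Alo21}. Lemma~\ref{lem:lower} is the orthogonality argument of~\citep{Alo21,Fra24}. Lemma~\ref{lem:upper} combines a dimension count with the usual random-sign proof of the radius--margin bound~\citep{Bar99}; see~\citep{MS04} for a general study of shattering by linear functionals. We claim no novelty for these two lemmas.

\section{Background}
We write $[n]:=\{1,\dots,n\}$ and $\oms\dots\cms$ for multisets. Logarithms have base $2$, and $\|\cdot\|$ is the Euclidean norm.

\paragraph{Graphs}
Graphs are finite, simple, undirected, and carry no input labels. The neighborhood of a vertex $v$ is $N(v)$. Let $\cG_n$ be the set of graphs on $[n]$ and $g_n$ the number of their isomorphism types. Counting relabelings and one-vertex extensions gives
\begin{equation}\label{eq:gn}
2^{\binom n2}\le n!\,g_n\qquad\text{and}\qquad g_n\le 2^{n-1}g_{n-1}.
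\end{equation}
By a theorem of P\'olya, $g_n=(1+o(1))2^{\binom n2}/n!$; see~\citep[Chapter~9]{HP73}.

\paragraph{Margins and VC dimension}
Let $\psi\colon\cG_n\to\Rb^d$ be an embedding. As in~\citep{Alo21,Fra24}, the class $\mathbb{H}_{r,\lambda}(\psi)$ consists of the partial $\{0,1\}$-labelings of $\cG_n$ with two properties. The embedded support lies in a ball of radius $r$, and the convex hulls of the two embedded classes have distance at least $2\lambda$. The distance to the empty set is infinite. The VC dimension is the largest size of a set of graphs on which this class realizes all labelings.

Call a finite subset of $\Rb^d$ \emph{$\lambda$-shattered} if, for each partition into two parts, the convex hulls of the parts have distance at least $2\lambda$. Let $\vc_\lambda(\Sb)$ be the largest size of a $\lambda$-shattered subset of $\Sb\subseteq\Rb^d$. In all cases below, $\|\psi(G)\|\le r$ for every $G\in\cG_n$. The VC dimension of $\mathbb{H}_{r,\lambda}(\psi)$ then equals $\vc_\lambda(\psi(\cG_n))$.

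\subsection{The $1$-dimensional Weisfeiler--Leman algorithm}
Starting from a constant coloring $C_0$, the \wl{} computes
\[
C_t(v):=\bigl(C_{t-1}(v),\oms C_{t-1}(u)\mid u\in N(v)\cms\bigr),\qquad t\ge1.
\]
We keep colors as nested objects, so they can be compared across graphs, and write $C_t(G,v)$ when the graph matters. The partition into color classes is refined from round to round, and once it does not change, it never changes again. The \emph{histogram} $\phi_t(G)$ is the vector, indexed by the colors of round $t$, that counts the vertices of each color. It determines all earlier histograms. We set
\[
h_{n,t}:=\bigl|\{\phi_t(G)\mid G\in\cG_n\}\bigr|.
\]
We use two published results.
\begin{itemize}
\item[(F1)] The coloring $C_2$ is injective on a $1-o(1)$ fraction of the graphs in $\cG_n$~\citep{BES80}; see~\citep{PV11} for this formulation.
\item[(F2)] The number of degree sequences of $n$-order graphs is $h_{n,1}\in\Theta(4^n/n^{3/4})$~\citep[Theorem~1.1]{Bal23}.
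\end{itemize}

\paragraph{Kernels based on the \wl}
The \emph{\wl{} kernel}~\citep{She11} has feature vector $\phi^{(T)}(G):=[\phi_0(G),\dots,\phi_T(G)]$. The \emph{normalized kernel} uses $\phi^{(T)}(G)/\|\phi^{(T)}(G)\|$. The \emph{optimal assignment kernel}~\citep{Kri16} writes each entry of $\phi^{(T)}(G)$ in unary, replacing a count $j$ by $j$ ones followed by $n-j$ zeros. Its feature vectors all have norm $\sqrt{(T+1)n}$, so normalizing them only rescales the margin. We use the radii of~\citep{Fra24} and denote the VC dimension at margin $\lambda=r/\sqrt Q$ as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Kernel & Radius $r$ & VC dimension\\
\hline
\wl & $\sqrt{T+1}\,n$ & $\V(n,T,Q)$\\
normalized \wl & $1$ & $\Vn(n,T,Q)$\\
optimal assignment & $\sqrt{(T+1)n}$ & $\Voa(n,T,Q)$\\
\hline
\end{tabular}
\end{center}
For $Q<1$, all three equal $1$, so we assume $Q\ge1$ throughout.

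\subsection{Variants with subgraph information}
Let $\cF$ be a finite set of graphs. The \wl$_\cF$ of~\citep{Fra24}, a simplification of~\citep{Bou23}, starts by coloring $v$ with the set of all $F\in\cF$ that have an induced copy containing $v$. It then proceeds like the \wl. There are at most $L:=2^{|\cF|}$ initial colors, and $\cF=\emptyset$ recovers the \wl. We mark the resulting histograms, feature vectors, and VC dimensions with a subscript $\cF$. The colors are invariant under isomorphisms, and erasing the initial information turns a \wl$_\cF$ color into the \wl{} color of the same vertex.

\section{When the radius--margin bound is tight---and when it is not}
We first treat all margins for five or more rounds. We then locate the range of the rate $\Theta(r^2/\lambda^2)$ for every number of rounds. All proofs are in Appendix~\ref{app}.

\subsection{Matching bounds for every margin}
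Two geometric lemmas reduce the problem to combinatorics. Let $\Sb\subseteq\Rb^d$ and $\lambda>0$.

\begin{lemma}\label{lem:lower}
Let $x_1,\dots,x_m\in\Sb$, and let $P$ be an orthogonal projection such that the vectors $Px_i$ are pairwise orthogonal with $\|Px_i\|^2\ge\rho>0$. Then $\vc_\lambda(\Sb)\ge\frac12\min\{m,\rho/\lambda^2\}$.
\end{lemma}

\begin{lemma}\label{lem:upper}
If all points of $\Sb$ lie within distance $\Delta$ of a linear subspace of dimension at most $N$, then $\vc_\lambda(\Sb)\le2N+2+\Delta^2/\lambda^2$.
\end{lemma}

Taking $N=0$ shows that all VC dimensions defined above are at most $3Q$. By invariance under isomorphisms, they are also at most $g_n$.

\paragraph{Graphs with private colors}
To apply Lemma~\ref{lem:lower}, we need many graphs, each having a frequent color that the others lack. We obtain them by adding $s$ universal vertices to arbitrary graphs. The color of these vertices records the histogram of the original graph, with a delay of one round.

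\begin{proposition}\label{prop:cone}
Let $1\le s<n$ and $t_0\ge1$. There is a family of $h_{n-s,t_0}$ graphs in $\cG_n$ such that, under the \wl$_\cF$ for any $\cF$,
\begin{enumerate}
\item in each round $t\ge t_0+1$, each member has a color that occurs at least $s$ times in it and occurs in no other member, and
\item in each round $t\ge t_0+2$, no two members share a color.
\end{enumerate}
\end{proposition}

For the smallest margins, even one universal vertex costs too much, and we use typical graphs.

\begin{proposition}\label{prop:generic}
We have $h_{n,3}=(1-o(1))g_n$. Moreover, there is an absolute constant $c_0>0$ such that, for every $n\ge1$, we have $h_{n,3}\ge c_0g_n$, and $\cG_n$ contains at least $c_0g_n$ graphs no two of which share a \wl$_\cF$ color in any round $t\ge5$, for any $\cF$.
\end{proposition}

\paragraph{Low-dimensional approximation}
For $t_0=3$, a class of $s$ universal vertices reduces the number of available graphs by a factor of $2^{\Theta(sn)}$. The next result shows that every other way of creating large color classes has a comparable cost.

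\begin{proposition}\label{prop:approx}
For all $n\ge1$, $T\ge0$, and real $s\ge0$, there is a linear subspace $U$ with
\[
\dim U\le g_n\,(Ln^5)^n\,2^{-sn/64}
\]
such that every $\phi^{(T)}_\cF(G)$, $G\in\cG_n$, has squared distance at most $(T+1)(2n+s^2)$ from $U$.
\end{proposition}

Choosing $s$ according to the margin yields the main result.

\begin{theorem}\label{thm:all}
Let $\cF$ be a finite, possibly empty, set of graphs. For $n\ge1$, $T\ge5$, and $Q\ge1$, put
\[
\delta:=\frac{\max\{0,\log(g_n/Q)\}}{n^2}\qquad\text{and}\qquad\beta:=\delta^2+\frac1n .
\]
Then
\begin{align*}
\V_\cF(n,T,Q)&\in\Theta\bigl(\min\{g_n,\ \beta Q\}\bigr),\\
\Vn_\cF(n,T,Q)&\in\Theta\bigl(\min\{g_n,\ Q,\ T\beta Q\}\bigr),\\
\Voa_\cF(n,T,Q)&\in\Theta\bigl(\min\{g_n,\ Q\}\bigr).
\end{align*}
The constants in the lower bounds are absolute, and those in the upper bounds depend only on $|\cF|$.
\end{theorem}

\paragraph{Implications of the results}
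For $Q=g_n^{1-\varepsilon}$ with $0\le\varepsilon\le1$, the \wl{} kernel has VC dimension $\Theta((\varepsilon^2+1/n)Q)$. The dimension is $\Theta(Q/n)$ throughout the interval $g_n2^{-n^{3/2}}\le Q\le ng_n$, and it is $\Theta(g_n)$ afterwards. At $Q=g_n$, both previously known upper bounds are thus too large by a factor of order $n$. At the same ratio $Q$, the optimal assignment kernel shatters $\Theta(n)$ times as many graphs as the \wl{} kernel, although the two distinguish the same pairs of graphs. In contrast, for $T\ge5$, adding a fixed set $\cF$ changes the VC dimension by at most a constant factor at every margin.

\subsection{The range of the radius--margin rate for every depth}
With fewer rounds, the number of available colors becomes the obstacle. The relevant quantity for $T$ rounds is the number of graphs distinguished after $T-1$ rounds.

\begin{theorem}\label{thm:range}
The following statements hold.
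\begin{enumerate}
\item For every $\varepsilon\in(0,1)$, there is $c>0$ such that, for all $n\ge1$, $T\ge2$, finite $\cF$, and $1\le Q\le h_{n,T-1}^{1-\varepsilon}$, each of $\V_\cF(n,T,Q)$, $\Vn_\cF(n,T,Q)$, and $\Voa_\cF(n,T,Q)$ lies between $cQ$ and $3Q$.
\item For every $c>0$ and $T\ge2$, there is $\varepsilon\in(0,1)$ such that, for all sufficiently large $n$ and all $Q\ge h_{n,T-1}^{1-\varepsilon}$, both $\V(n,T,Q)$ and $\Vn(n,T,Q)$ are smaller than $cQ$.
\end{enumerate}
\end{theorem}

These thresholds grow as follows.

\begin{proposition}\label{prop:growth}
As $n\to\infty$, we have $\log h_{n,1}=(2-o(1))n$ and $(\frac1{18}-o(1))n^2\le\log h_{n,2}\le\frac12n^2$. Moreover, $\log h_{n,t}=(\frac12-o(1))n^2$ uniformly in $t\ge3$.
\end{proposition}

In particular, we can decide when the range $Q\le e^{n/e}$ proposed in~\citep{Fra24} is valid.

\begin{corollary}\label{cor:conj}
For $T=1$, both $\V(n,T,Q)$ and $\Vn(n,T,Q)$ are in $\Theta(\min\{n,Q\})$. For $T\ge2$ and any fixed $b\in(1,4)$, both are in $\Theta(Q)$ for $1\le Q\le b^n$, with constants depending only on $b$. For $T=2$, this fails with $b=4$.
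\end{corollary}

\section{Limitations and future work}
For $T\in\{2,3,4\}$, we determine where the rate $\Theta(Q)$ ends, but not the order of the VC dimension at all smaller margins. We also leave open the leading constant of $\log h_{n,2}$. Our bounds are worst-case statements over all $n$-order graphs, and the shattered graphs have vertices of large degree. Sparse classes, such as trees or graphs of bounded degree, need other constructions. Finally, the lower bounds pass to any class of embeddings containing the \wl{} feature map, such as the wide MPNNs constructed in~\citep{Fra24}. The upper bounds use the specific feature maps, and we do not claim them for MPNNs.

\section{Conclusion}
We determined the margin-based VC dimension of Weisfeiler--Leman kernels with at least five rounds, up to constant factors and without restricting the margin. For each depth, we also identified the margins at which the radius--margin bound is tight. From two rounds on, this range is at least exponential in the order of the graphs. Beyond it, the scarcity of histograms with large color classes gives a better upper bound.

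\appendix
\section{Proofs of the results in the main paper}\label{app}

\subsection{Fundamentals}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\mu:=\min\{m,\rho/\lambda^2\}$. A single point is shattered, so we may assume $\mu\ge1$. Then $k:=\lfloor\mu\rfloor\ge\mu/2$. Split $x_1,\dots,x_k$ into two non-empty parts. The difference of two points, one from each convex hull, has the form $\sum_{i\le k}a_ix_i$ with $\sum_i|a_i|=2$. By orthogonality and the Cauchy--Schwarz inequality,
\[
\Bigl\|\sum_ia_ix_i\Bigr\|^2\ge\Bigl\|\sum_ia_iPx_i\Bigr\|^2\ge\rho\sum_ia_i^2\ge\frac{4\rho}{k}\ge4\lambda^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $x_1,\dots,x_m$ be $\lambda$-shattered. Write $x_i=u_i+z_i$, with $u_i$ in the given subspace and $\|z_i\|\le\Delta$. If $a\in\Rb^m\setminus\{0\}$ and $\sum_ia_i=0$, then $\frac{2}{\|a\|_1}\sum_ia_ix_i$ is a difference of convex combinations of two disjoint subsets. Hence, $\|\sum_ia_ix_i\|\ge\lambda\|a\|_1$.

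Let $\Pi$ be the orthogonal projection of $\Rb^m$ onto
\[
W:=\Bigl\{a\in\Rb^m\Bigm|\sum_ia_i=0,\ \sum_ia_iu_i=0\Bigr\},
\]
a space of dimension at least $m-N-1$. Draw $\xi$ uniformly from $\{-1,1\}^m$ and set $a:=\Pi\xi$. Then $\mathbb{E}\|a\|_1\ge\mathbb{E}\langle\Pi\xi,\xi\rangle=\dim W$. If $Z$ is the matrix with columns $z_i$, then $\sum_ia_ix_i=Z\Pi\xi$ and
\[
\mathbb{E}\|Z\Pi\xi\|^2=\|Z\Pi\|_F^2\le\|Z\|_F^2\le m\Delta^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Consequently,
\[
m-N-1\le\frac{\sqrt m\,\Delta}{\lambda}\le\frac m2+\frac{\Delta^2}{2\lambda^2},
\]
which rearranges to the claim.
\end{proof}

\subsection{Graphs with private colors}

\begin{proof}[Proof of Proposition~\ref{prop:cone}]
Let $m:=h_{n-s,t_0}$, and choose $H_1,\dots,H_m\in\cG_{n-s}$ with pairwise different histograms $\phi_{t_0}$. Form $G_i$ from $H_i$ by adding $s$ vertices that are adjacent to each other and to all vertices of $H_i$. Call a vertex of degree $n-1$ \emph{universal}. Swapping two universal vertices is an automorphism. Thus, all universal vertices of $G_i$ have the same \wl$_\cF$ color in every round. Let $a_t(i)$ be their \wl{} color in round $t$.

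We claim that there are maps $f_t$, independent of $i$, such that
\[
C_t(H_i,u)=f_t\bigl(C_t(G_i,u),a_t(i)\bigr)\qquad\text{for all }u\in V(H_i).
\]
This is clear for $t=0$. For $t\ge1$, the two arguments give $a_{t-1}(i)$, the color $C_{t-1}(G_i,u)$, and the multiset of round-$(t-1)$ colors of the neighbors of $u$ in $G_i$. Deleting $s$ copies of $a_{t-1}(i)$ from this multiset leaves the colors of the neighbors in $V(H_i)$. Applying $f_{t-1}(\cdot,a_{t-1}(i))$ to these colors and to $C_{t-1}(G_i,u)$ yields $C_t(H_i,u)$. This proves the claim.

The color $a_{t_0+1}(i)$ consists of $a_{t_0}(i)$ and a multiset. Deleting $s-1$ copies of $a_{t_0}(i)$ from the multiset leaves $\oms C_{t_0}(G_i,u)\mid u\in V(H_i)\cms$. By the claim, $a_{t_0+1}(i)$ therefore determines $\phi_{t_0}(H_i)$. Hence, $a_t(1),\dots,a_t(m)$ are pairwise different for each $t\ge t_0+1$. For such $t$, a vertex of $G_j$ with color $a_t(i)$ has degree $n-1$, so its color is $a_t(j)$, and $j=i$. Thus, $a_t(i)$ occurs only in $G_i$.

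Every vertex of $G_i$ is universal or adjacent to a universal vertex. If its round-$t$ color also occurs in $G_j$, then $a_{t-1}(i)$ occurs in $G_j$. For $t\ge t_0+2$, this forces $j=i$. Since \wl$_\cF$ colors determine \wl{} colors, both items follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Call $G\in\cG_n$ \emph{generic} if $C_2$ is injective on $G$ and $G$ has diameter at most $2$. In a uniformly random graph, some pair of vertices lacks a common neighbor with probability at most $\binom n2(3/4)^{n-2}$. By (F1), almost all graphs are generic. They form at least $(1-o(1))2^{\binom n2}/n!=(1-o(1))g_n$ isomorphism types.

In a generic graph, the round-$2$ colors name the vertices, and $C_3(v)$ lists the names of $v$ and of its neighbors. Hence, generic graphs with the same set of round-$3$ colors are isomorphic. This gives $h_{n,3}=(1-o(1))g_n$. Further, $C_5(v)$ determines the set of round-$3$ colors of the vertices within distance $2$ of $v$, and in a generic graph these are all vertices. Thus, non-isomorphic generic graphs share no \wl{} color, and hence no \wl$_\cF$ color, in any round $t\ge5$. The remaining claims follow with $c_0=1/2$ for large $n$. For the finitely many other $n$, we use a single graph and decrease $c_0$.
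\end{proof}

\subsection{Counting histograms with repeated colors}
In this subsection, colors are those of the \wl$_\cF$. The \emph{deficiency} $\df_t(G)$ of $G\in\cG_n$ is $n$ minus the number of colors of $G$ in round $t$. It is important to count histograms rather than graphs. For example, under the \wl, all regular graphs have deficiency $n-1$, and there are many of them, but they yield at most $n$ histograms per round.

\begin{lemma}\label{lem:count}
For $t\ge0$ and real $s\ge0$, the graphs $G\in\cG_n$ with $\df_t(G)\ge s$ have at most
\[
(Ln^3)^n\,2^{\binom n2-sn/64}
\]
different histograms $\phi_{\cF,t}(G)$.
\end{lemma}

\begin{proof}
We may assume $s\le n-1$, since otherwise there is no such graph. For $t=0$, there are at most $L^n$ histograms, and the bound holds. Let $t\ge1$. Fix the initial coloring of $[n]$, the partition $\cP$ into color classes of round $t-1$, and its refinement $\cP'$ of round $t$, where $|\cP'|\le n-s$. There are at most $L^nn^{2n}$ choices. For a graph consistent with them, set
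\[
M(v,B):=|N(v)\cap B|,\qquad v\in[n],\ B\in\cP.
\]
The fixed data and $M$ determine $\phi_{\cF,t}$. Indeed, for $1\le j\le t$, the coloring of round $j-1$ is constant on each $B\in\cP$, so together with $M$ it determines the coloring of round $j$. It remains to count the matrices $M$.

Rows of $M$ belonging to the same class of $\cP'$ are equal. For $A\in\cP$, let $e_A$ be $|A|$ minus the number of classes of $\cP'$ inside $A$. Then $0\le e_A\le|A|-1$ and $\sum_Ae_A\ge s$.

\emph{Entries within a class.} Let $a:=|A|$. The number $N_A$ of possibilities for $(M(v,A))_{v\in A}$ is at most $n^a$. Since $e_A\le a-1$,
\begin{equation}\label{eq:diag}
\log N_A\le a\log n+\binom a2-\frac{e_Aa}{64}.
\end{equation}

\emph{Entries between two classes.} Let $A\ne B$ have sizes $a$ and $b$. Let $N_{AB}$ be the number of joint possibilities for $(M(v,B))_{v\in A}$ and $(M(w,A))_{w\in B}$. We show that
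\begin{equation}\label{eq:off}
\log N_{AB}\le ab-\frac{e_Ab}{32}.
\end{equation}
Both lists are determined by the edges between $A$ and $B$. In each class of $\cP'$ inside $A$, the first vertex has at most $2^b$ possible neighborhoods in $B$. Each further vertex has a neighborhood of the same size, leaving at most $\max_j\binom bj\le2^{b-1}$ choices. Thus, $\log N_{AB}\le ab-e_A$, which proves~\eqref{eq:off} if $b\le32$ or $e_A=0$. Otherwise, $b>32$ and $a\ge2$. In this case we use $N_{AB}\le(b+1)^a(a+1)^b$. As $x\mapsto\log(x+1)/x$ is decreasing,
\[
\log N_{AB}\le ab\Bigl(\frac5{31}+\frac{\log3}2\Bigr)<0.96\,ab\le ab-\frac{e_Ab}{32}.
\]

Averaging~\eqref{eq:off} and its counterpart with $A$ and $B$ exchanged gives $\log N_{AB}\le ab-(e_Ab+e_Ba)/64$. We sum this over the unordered pairs of classes and add~\eqref{eq:diag} for all classes. The logarithm of the number of matrices $M$ is then at most
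\[
n\log n+\binom n2-\frac n{64}\sum_{A\in\cP}e_A\le n\log n+\binom n2-\frac{sn}{64}.
\]
Accounting for the $L^nn^{2n}$ initial choices proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Obtain $y(G)$ from $\phi_\cF^{(T)}(G)$ by setting to zero the histograms of all rounds $t$ with $\df_t(G)<s$. Let $U$ be the span of the vectors $y(G)$, $G\in\cG_n$.

The deficiency does not increase with $t$. Hence, a non-zero $y(G)$ retains exactly the rounds $0,\dots,\tau$ for some $\tau\le T$, and it is determined by $\tau$ and $\phi_{\cF,\tau}(G)$. If $\tau<T$, then round $\tau+1$ strictly refines the partition. So do all earlier rounds, which implies $\tau\le n-2$. Thus, $\tau$ takes at most $n$ values. By Lemma~\ref{lem:count} and~\eqref{eq:gn},
\[
\dim U\le n\,(Ln^3)^n\,n!\,g_n\,2^{-sn/64}\le g_n(Ln^5)^n2^{-sn/64}.
\]
In a discarded round, the class sizes $n_1,n_2,\dots$ satisfy $\sum_i(n_i-1)<s$. Therefore,
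\[
\sum_in_i^2\le2\sum_in_i+\sum_i(n_i-1)^2\le2n+s^2.
\]
At most $T+1$ rounds are discarded, so $\|\phi_\cF^{(T)}(G)-y(G)\|^2\le(T+1)(2n+s^2)$.
\end{proof}

\subsection{Matching bounds for every margin}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Note that $0\le\delta<1/2$, $\beta\le5/4$, and $g_n2^{-\delta n^2}=\min\{g_n,Q\}$. Moreover, $\beta Q$ is bounded below by a positive absolute constant. Indeed, $\beta Q\ge1$ if $Q\ge n$. If $Q<n$, then $\delta\ge\log(g_n/n)/n^2$, which tends to $1/2$, and $\beta\ge1/n$ covers bounded $n$.

\emph{Upper bounds.} All three dimensions are at most $\min\{g_n,3Q\}$. Apply Proposition~\ref{prop:approx} with
\[
s:=64\bigl(\delta n+\log(Ln^6)\bigr).
\]
Then $\dim U\le g_n2^{-\delta n^2}n^{-n}\le Q/n\le\beta Q$. Since $\log^2n\in O(n)$, we have $2n+s^2\le K\beta n^2$ for some $K$ depending only on $L$. For the unnormalized kernel, $\lambda^2=(T+1)n^2/Q$, so Lemma~\ref{lem:upper} gives
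\[
\V_\cF(n,T,Q)\le2\beta Q+2+K\beta Q\in O(\beta Q).
\]
Next, $\|\phi_\cF^{(T)}(G)\|^2\ge\|\phi_{\cF,0}(G)\|^2\ge n^2/L$. As $U$ is a linear subspace, the normalized vectors have squared distance at most $LK(T+1)\beta$ from $U$. Lemma~\ref{lem:upper} with $\lambda^2=1/Q$ gives $\Vn_\cF(n,T,Q)\in O(T\beta Q)$.

\emph{Lower bounds.} We first find at least $c_0\min\{g_n,Q\}$ graphs whose histograms in each round $t\ge5$ are pairwise orthogonal and have squared norm at least $\beta n^2/8$. Every histogram has squared norm at least $n$. If $\delta n<1$, then $\beta n^2\le2n$, and the graphs of Proposition~\ref{prop:generic} suffice.

If $\delta n\ge1$, let $s:=\lfloor\delta n\rfloor$, so that $1\le s<n$ and $s\ge\delta n/2$. By Proposition~\ref{prop:generic} and~\eqref{eq:gn},
\[
h_{n-s,3}\ge c_0g_{n-s}\ge c_0g_n2^{-sn}\ge c_0g_n2^{-\delta n^2}=c_0\min\{g_n,Q\}.
\]
Take the family of Proposition~\ref{prop:cone} with $t_0=3$. In each round $t\ge5$, its histograms are pairwise orthogonal, with squared norm at least $\max\{s^2,n\}\ge\beta n^2/8$.

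Let $P$ project onto the rounds $5,\dots,T$. Since $T-4\ge(T+1)/6$, the projected feature vectors of our graphs are pairwise orthogonal, with squared norm at least $\rho:=(T+1)\beta n^2/48$. Lemma~\ref{lem:lower} and $\beta\le5/4$ give
\[
\V_\cF(n,T,Q)\ge\tfrac12\min\{c_0g_n,\ c_0Q,\ \beta Q/48\}\in\Omega(\min\{g_n,\beta Q\}).
\]
The rounds $0,\dots,4$ contribute at most $5n^2$ to the squared norm. After normalization, the projections thus have squared norm at least
\[
\frac{\rho}{\rho+5n^2}\ge\frac12\min\Bigl\{1,\frac{T\beta}{240}\Bigr\}.
\]
Lemma~\ref{lem:lower} gives $\Vn_\cF(n,T,Q)\in\Omega(\min\{g_n,Q,T\beta Q\})$. Finally, orthogonal histograms have disjoint supports, and so do their unary encodings. For the optimal assignment kernel, the projections have squared norm $(T-4)n\ge r^2/6$. Hence, $\Voa_\cF(n,T,Q)\in\Omega(\min\{g_n,Q\})$.
\end{proof}

\subsection{Histograms after two rounds}
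For $T=3$, Theorem~\ref{thm:range} involves $h_{n,2}$, for which we have no asymptotic formula. The following two comparisons replace such a formula. The \emph{table} of $G\in\cG_n$ is the matrix whose entry $(v,d)$, for $v\in[n]$ and $0\le d<n$, is the number of neighbors of $v$ of degree $d$. Row $v$ carries the same information as $C_2(v)$. Thus, the table determines $\phi_2(G)$, and there are at most $n!\,h_{n,2}$ tables.

First, we show that a large color class is rare among the histograms.

\begin{lemma}\label{lem:rare}
For an integer $1\le k\le n/3$, let $h^{[k]}_{n,2}$ be the number of histograms $\phi_2(G)$, $G\in\cG_n$, with an entry of at least $3k$. Then $1\le h^{[k]}_{n,2}\le n^{5n}\,2^{-\binom k2}\,h_{n,2}$.
\end{lemma}

\begin{proof}
The edgeless graph gives the first inequality. For each counted histogram, choose one graph realizing it in which the vertices of $S:=[3k]$ have equal rows. Put $R:=[n]\setminus S$. The \emph{signature} of this graph consists of the degree of each vertex, the number $|N(v)\cap S|$ for each vertex $v$, and the common row of $S$. There are at most $n^{3n}$ signatures. Hence, some family $\cA$ of at least $h^{[k]}_{n,2}/n^{3n}$ chosen graphs shares a signature.

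Fix $G_0\in\cA$ and a set $K=\{x_1,\dots,x_k\}\subseteq S$, numbered so that $o_i:=|N_{G_0}(x_i)\cap R|$ is non-decreasing. For $G\in\cA$ and a graph $H$ on $K$, let $G*H\in\cG_n$ have exactly the following edges:
\begin{itemize}
\item the edges of $G$ inside $R$ and the edges of $H$ inside $K$,
\item the edges of $G_0$ between $R$ and $S$, and
\item for $i\in[k]$, edges from $x_i$ to the first $k+i-\deg_H(x_i)$ of the $2k$ vertices of $S\setminus K$.
\end{itemize}
In $G*H$, each vertex of $R$ has the degree prescribed by the signature. The vertex $x_i$ has degree $o_i+k+i$, and these $k$ degrees are pairwise different.

We recover $(G,H)$ from the table of $G*H$ and the list $(\deg_H(x_i))_{i\in[k]}$. The list fixes all edges of the second and third kind, and hence all degrees in $G*H$. We can therefore subtract the contribution of these edges from the table. What remains in row $x_i$ lists the degrees, in $G*H$, of the neighbors of $x_i$ in $K$. This determines $H$. What remains in a row $v\in R$ counts the neighbors of $v$ in $R$ according to their degree in $G$. All vertices of $S$ have the same degree in $G$, so the signature supplies the rest of the table of $G$. This determines $\phi_2(G)$ and thus $G\in\cA$.

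It follows that $|\cA|\,2^{\binom k2}\le n^n\cdot n!\,h_{n,2}$, which implies the claim.
\end{proof}

Secondly, we show that giving up a small fraction of the vertices changes $\log h_{n,2}$ only slightly. Deleting vertices mixes the degree classes, so the proof repairs the degrees afterwards.

\begin{lemma}\label{lem:cont}
Fix $p\in(0,1/2)$ and let $s:=\lceil pn/2\rceil$. For sufficiently large $n$,
\[
\log h_{n,2}\le\log h_{n-s,2}+p\log(8e/p)\,n^2+O(n\log n).
\]
\end{lemma}

\begin{proof}
Put $E:=\lceil n^{2/3}\rceil$ and $f(d):=\lceil(1-p)d\rceil+E$ for $0\le d<n$. Consecutive values of $f$ differ by $0$ or $1$. Hence, the set $D:=\{d\in[n-1]\mid f(d)=f(d-1)\}$ has size $n-1-\lceil(1-p)(n-1)\rceil\le pn$. Each non-empty fiber of $f$ has exactly one element outside $D$.

Let $G\in\cG_n$, and put each vertex into a set $X$ independently with probability $p$. By Hoeffding's inequality, the conditions
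\[
\bigl||X|-pn\bigr|\le E\qquad\text{and}\qquad\bigl||N(v)\cap X|-p\deg(v)\bigr|\le E\quad\text{for all }v\in[n]
\]
hold with probability at least $1-2(n+1)e^{-2E^2/n}>0$. Fix such a set $X$ and let $R:=[n]\setminus X$. For large $n$, we have $s+2E+1\le|X|\le2pn$. Let $Y$ consist of the first $|X|-s$ elements of $X$. For $v\in R$, the integer
\[
q(v):=f(\deg(v))-|N(v)\cap R|
\]
lies between $0$ and $2E+1\le|Y|$. Define $G'$ on $R\cup Y$ by keeping the edges of $G$ inside $R$ and joining each $v\in R$ to the first $q(v)$ vertices of $Y$. Then $G'$ has $n-s$ vertices, and $v\in R$ has degree $f(\deg_G(v))$ in $G'$.

For $v\in R$, let $M(v,d)$ count the neighbors of $v$ in $R$ that have degree $d$ in $G$. We record
\begin{itemize}
\item[(a)] the table of $G'$, with its vertices renumbered in increasing order,
\item[(b)] the set $X$, the degree of each vertex in $G$, and the edges of $G$ meeting $X$, and
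\item[(c)] the numbers $M(v,d)$ for $v\in R$ and $d\in D$.
\end{itemize}
These data determine the table of $G$. Indeed, (b) determines $q$, and hence the edges of $G'$ meeting $Y$ and all degrees in $G'$. Subtracting the contribution of these edges from (a) leaves $\sum_{d\colon f(d)=j}M(v,d)$ for all $v\in R$ and all $j$. By (c), each non-empty sum has only one unknown term, so we obtain all $M(v,d)$. Adding the contribution of the edges in (b) completes the table.

There are at most $n!\,h_{n-s,2}$ possibilities for (a) and at most $2^nn^n2^{2pn^2}$ for (b). For each $v$, item (c) lists $|D|$ non-negative integers with sum at most $n$. The number of such lists is $\binom{n+|D|}{|D|}\le\binom{2n}{|D|}\le(2e/p)^{pn}$. Multiplying these bounds proves the lemma.
\end{proof}

\subsection{The range of the radius--margin rate}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
The case $t=1$ follows from (F2). For all $t$, we have $h_{n,t}\le g_n\le2^{\binom n2}$. The lower bound for $t=2$ is Lemma~\ref{lem:rare} with $k=\lfloor n/3\rfloor$. For $t\ge3$, we have $h_{n,t}\ge h_{n,3}$, and the claim follows from Proposition~\ref{prop:generic} and~\eqref{eq:gn}.
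\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
\emph{Item 1.} The upper bound follows from Lemma~\ref{lem:upper} with $N=0$. For the lower bound, let $t_0:=\min\{T-1,3\}$ and $s:=\lceil\eta n\rceil$, for a constant $\eta\in(0,1/4)$. By Proposition~\ref{prop:growth}, and by Lemma~\ref{lem:cont} with $p=2\eta$,
\[
\frac{\log h_{n-s,t_0}}{\log h_{n,T-1}}\ge
\begin{cases}
1-\eta-o(1)&\text{if }T=2,\\
1-36\,\eta\log(4e/\eta)-o(1)&\text{if }T=3,\\
(1-\eta)^2-o(1)&\text{if }T\ge4,
\end{cases}
\]
uniformly in $T$. Hence, we can choose $\eta$ and $n_0$, depending only on $\varepsilon$, such that $h_{n-s,t_0}\ge h_{n,T-1}^{1-\varepsilon}\ge Q$ for $n\ge n_0$.

Take the family of Proposition~\ref{prop:cone}, and project onto the coordinates of the colors given by its first item in the rounds $t_0+1,\dots,T$. The projections are pairwise orthogonal. Their squared norms are at least $(T-t_0)s^2$ for the unnormalized kernel, $(T-t_0)s^2/((T+1)n^2)$ for the normalized kernel, and $(T-t_0)s$ for the optimal assignment kernel. Since $T-t_0\ge(T+1)/5$, each of these is at least $\eta^2r^2/5$ for the respective radius $r$. Lemma~\ref{lem:lower} gives the lower bound $\eta^2Q/10$. For $n<n_0$, we have $Q\le2^{n_0^2}$, and the VC dimension is at least $1$. Decreasing $c$ covers these cases.

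\emph{Item 2.} We may assume $c\le1$. Put $\eta:=c/(2T+2)$ and $h:=h_{n,T-1}$. Call a \wl{} color of a round $t\le T$ \emph{popular} if it occurs at least $\eta n$ times in some graph of $\cG_n$. Let $N$ be the number of popular colors, and let $U$ be the span of their coordinates. In each histogram, the other entries are less than $\eta n$ and sum to at most $n$. Thus, $\phi^{(T)}(G)$ has squared distance at most $\eta(T+1)n^2$ from $U$. Since $\|\phi^{(T)}(G)\|\ge n$, its normalization has squared distance at most $\eta(T+1)$. By Lemma~\ref{lem:upper},
\[
\max\{\V(n,T,Q),\Vn(n,T,Q)\}\le2N+2+cQ/2.
\]
As $h\to\infty$, it suffices to find $\varepsilon\in(0,1/2)$ such that $N\le h^{1-2\varepsilon}$ for large $n$. Then $2N+2<cQ/2$ for all large $n$ and all $Q\ge h^{1-\varepsilon}$. In each of the following cases, the displayed estimate and Proposition~\ref{prop:growth} provide such an $\varepsilon$.

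Let $T=2$ and $s:=\lceil\eta n\rceil$. Rounds $0$ and $1$ have at most $n+1$ colors. Consider a round-$2$ color shared by at least $s$ vertices of some graph, and let $d$ be their degree. The color is determined by $d$ and by the $n-1$ entries of its row outside column $d$. These entries sum to at most $n-s$. Hence, $N\le n+1+n\binom{2n-s-1}{n-1}$, and
\[
\log N\le(2-\eta+o(1))n.
\]

Let $T=3$. Rounds $0$, $1$, and $2$ have at most $1+n+4^n$ colors. A round-$3$ color of $G$ consists of one element and one submultiset of the multiset of round-$2$ colors of $G$. Given $\phi_2(G)$, this leaves at most $n2^n$ possibilities. If the color occurs at least $\eta n$ times in $G$, then $\phi_2(G)$ has an entry of at least $3k$, where $k:=\lfloor\eta n/3\rfloor$. Hence, $N\le2^{O(n)}h^{[k]}_{n,2}$, and Lemma~\ref{lem:rare} gives
\[
\log N\le\log h_{n,2}-\bigl(\eta^2/18-o(1)\bigr)n^2.
\]

Let $T\ge4$. A popular color occurs in a histogram of deficiency at least $\eta n-1$, and each histogram contains at most $n$ colors. Applying Lemma~\ref{lem:count} with $L=1$ to each of the $T+1$ rounds gives
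\[
\log N\le\bigl(1/2-\eta/64+o(1)\bigr)n^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
For $T=1$, the feature space has dimension at most $n+1$. Lemma~\ref{lem:upper} thus bounds both VC dimensions by $\min\{2n+4,3Q\}$. The lower bound uses the regular graphs of~\citep{Fra24}. For each integer $0\le j<n/2$, arrange $n$ vertices on a circle and join those at cyclic distance at most $j$. These $\lceil n/2\rceil$ graphs are regular of different degrees $2j$. The round-$1$ parts of their feature vectors are pairwise orthogonal, with squared norm $r^2/2$ for both kernels. Lemma~\ref{lem:lower} gives the lower bound $\min\{n,Q\}/4$.

For $T\ge2$, choose $\varepsilon>0$ with $b<4^{1-\varepsilon}$. By (F2), $b^n\le h_{n,1}^{1-\varepsilon}\le h_{n,T-1}^{1-\varepsilon}$ for all $n$ beyond a bound depending only on $b$, and the first item of Theorem~\ref{thm:range} applies. For the remaining $n$, the ratio $Q$ is bounded in terms of $b$, and the claim is trivial. Finally, $4^n\ge h_{n,1}$, so the second item shows that both VC dimensions are $o(Q)$ for $T=2$ and $Q=4^n$.
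\end{proof}

\end{document}
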